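# Which Aggregates of Quantile Autoregression Losses Identify the Direction of Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hecq and Sun choose between a purely causal and a purely noncausal autoregression by averaging the minimized check loss (SRAR) over quantiles. We determine how far this rule can be improved within the smooth, increasing criteria that are additive across quantiles. For every stable autoregressive polynomial, every weighted average selects the wrong direction for some smooth innovation law. The criteria that never do so are exactly the uniform averages of a concave increasing function of the log ratio of the SRAR to its Gaussian counterpart. Sufficiency rests on a sharp lower bound: for i.i.d. innovations with a finite mean, the geometric mean of the SRAR curve is never smaller in the wrong direction, with equality only in the Gaussian case. The geometric mean is therefore consistent for all non-Gaussian innovations with a finite mean. It remains consistent for regularly varying innovations with an infinite mean and two comparable tails, such as the Cauchy.

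## 1 Motivation

Noncausal autoregressions give a linear description of bubbles and of forward-looking behaviour. They cannot be told apart from causal ones by autocorrelations, so the direction of time is usually inferred from a non-Gaussian likelihood (Breidt, Davis, Lii and Rosenblatt, 1991; Lanne and Saikkonen, 2011). Hecq and Sun (2019) avoid choosing a likelihood. They fit the quantile autoregression of Koenker and Xiao (2006) once on lags (QCAR) and once on leads (QNCAR), and compare the sums of rescaled absolute residuals (SRAR). Since the comparison can vary with the quantile, they integrate the SRAR over quantiles and keep the direction with the smaller integral. Their evidence for this rule comes from simulations.

Related work does not settle whether such a rule can be consistent without distributional assumptions. Breidt, Davis and Trindade (2001) and Andrews, Davis and Breidt (2007) study absolute deviations and rank dispersions in all-pass models, under conditions on the innovation density. Jin (2023) tests for noncausality through nonlinear conditional quantiles, assuming a finite nonzero cumulant of order at least three. Tagasovska, Chavez-Demoulin and Vatter (2020) pool quantile scores to separate cause from effect. Laplante, Ambroise and Humbert (2026) and Jha, Besserve and Buchholz (2026) identify independent components with finite variance by their Wasserstein distance to the Gaussian. These dispersions and contrasts are applied to fixed linear residuals. An SRAR curve is harder to control, because the misspecified model chooses new slopes at every quantile.

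The objective of this paper is to find all smooth, increasing, additive aggregates of the SRAR that select correctly whatever the innovation law. We construct counterexamples to every such criterion outside one explicit family, and in particular to every reweighting of the criterion of Hecq and Sun. We then prove that the members of the family do select correctly. Its only unweighted member is the geometric mean, so the original procedure is repaired by taking logarithms before averaging.

The main tool is the theory of moment measures of Cordero-Erausquin and Klartag (2015), whose entropy interpretation is due to Santambrogio (2016). We apply it to a test function built from the quantile regression coefficients. The idea of integrating the dual form of quantile regression over levels appears in Carlier, Chernozhukov and Galichon (2016).

Section 2 introduces the models and their SRAR curves. Section 3 states the lower bound. Section 4 gives the classification, the counterexamples and the consistency results. Section 5 concludes. The longer proofs are in the appendix.

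## 2 Causal and noncausal models and their SRAR curves

Reversing time exchanges causal and noncausal processes, and it exchanges QCAR and QNCAR. We therefore state everything for a causal process, with the following assumptions.

**(A1):** $y_t=\pi(L)^{-1}\varepsilon_t$, where $\pi(z)=1-\pi_1z-\dots-\pi_pz^p$ has no zero in $|z|\le1$, $p\ge1$, $\pi_p\neq0$, and the $\varepsilon_t$ are i.i.d. and nondegenerate.

**(A2):** $E|\varepsilon_t|<\infty$.

All regressions contain an intercept, so under (A2) we take $E\varepsilon_t=0$. Write
$$X=(y_0,\dots,y_p),\qquad Y^-=(y_0,\dots,y_{p-1}),\qquad Y=(y_1,\dots,y_p).$$
With $\rho_\tau(u)=u(\tau-1\{u<0\})$, the population SRAR curves of the true and the misspecified direction are
$$S_C(\tau)=\min_{a,b}E\rho_\tau(y_p-a-b\cdot Y^-),\qquad S_N(\tau)=\min_{a,b}E\rho_\tau(y_0-a-b\cdot Y).$$
The sample curves $\hat S_C,\hat S_N$ replace the expectation by the average over the windows $(y_t,\dots,y_{t+p})$, $t=1,\dots,T$. All four curves are concave, being minima of affine functions of $\tau$.

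The residual in the wrong direction has the representation
$$y_0-b\cdot Y=\sum_{j\ge0}c_j(b)\varepsilon_{p-j},\qquad \sum_{j\ge 0}c_j(b)z^j=\frac{P_b(z)}{\pi(z)},\qquad P_b(z)=z^p-\sum_{i=1}^pb_iz^{p-i}.\tag{1}$$
For $b=(\pi_1,\dots,\pi_p)$ the quotient has modulus one on the unit circle. Its coefficients, denoted $c_j^\circ$, satisfy $c_0^\circ=-\pi_p$. Since $0<|\pi_p|<1$,
$$\sum_j(c_j^\circ)^2=1,\qquad \max_j|c_j^\circ|<1.\tag{2}$$

For a centred, integrable, nondegenerate variable $e$ with quantile function $Q$, put
$$S_e(\tau)=\min_aE\rho_\tau(e-a)=-\int_0^\tau Q=\int_\tau^1Q.$$
This function is concave and continuous on $[0,1]$, zero at the endpoints and positive between them. Conversely, any such function $S$ is the curve of $e=-S'(U)$ with $U$ standard uniform. The standard normal curve is $S_0(\tau)=\varphi(\Phi^{-1}(\tau))$, where $\varphi$ and $\Phi$ are the normal density and distribution function.

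The vector $X$ lies in no hyperplane, because each coordinate contains a new innovation. Hence $\kappa=\min_{|(n,a)|=1}E|n\cdot X-a|$ is positive. With $m(\tau)=\min(\tau,1-\tau)$,
$$E\rho_\tau(n\cdot X-a)\ge\kappa\,m(\tau)\,|(n,a)|.\tag{3}$$
Thus the minima above are attained, and both population curves lie between $\kappa m$ and $E|y_0|$. In particular their logarithms are integrable.

**Lemma 1.** *Under (A1) and (A2):*

*(a) $S_C=S_\varepsilon$.*

*(b) If two innovation laws satisfy $S_\varepsilon\le S_{\tilde\varepsilon}$, then $S_N\le\tilde S_N$ for the same polynomial $\pi$.*

*(c) If $\varepsilon_t\sim N(0,\sigma^2)$, then $S_N=S_C=\sigma S_0$.*

*(d) Almost surely, in both directions, $\hat S/S\to1$ uniformly on compact subsets of $(0,1)$, and $\kappa m/2\le\hat S\le2E|y_0|$ for all large $T$.*

**Proof.** For (a), condition on $Y^-$.

For (b), $S_\varepsilon\le S_{\tilde\varepsilon}$ is equivalent to the convex order (Shaked and Shanthikumar, 2007, Section 3.A). That order is preserved by scalar multiples, independent sums and $L^1$ limits. It therefore passes to (1), and $\rho_\tau$ is convex.

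Part (c) holds because a stationary Gaussian process is reversible.

For (d), the ergodic theorem shows that the Wasserstein-1 distance $d_T$ between the empirical law of the windows and the law of $X$ tends to zero almost surely. The sample and population means of $\rho_\tau(n\cdot X-a)$, and those of $|n\cdot X-a|$, differ by at most $|n|d_T$. Together with (3) and the definition of $\kappa$, this gives the convergence and the lower bound. Setting $a=0$ and $b=0$ gives the upper bound. ∎

## 3 QCAR against QNCAR: a lower bound

The misspecified model can have the smaller loss at some quantiles. The next theorem limits what it can gain overall.

**Theorem 2 (Lower bound for the misspecified direction).** *Under (A1) and (A2),*
$$\int_0^1\log S_N(\tau)\,d\tau\ \ge\ \int_0^1\log S_C(\tau)\,d\tau,\tag{4}$$
*with equality if and only if $\varepsilon_t$ is Gaussian.*

**Proof.** See the appendix.

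The innovations may be skewed, discrete or of infinite variance. The fitted quantile hyperplanes in the wrong direction are allowed to cross.

**Remark.** Fitting more than $p$ lags and leads changes neither population curve. Additional lags are independent of $\varepsilon_p$. Additional leads only add the regressors $\varepsilon_{p+1},\varepsilon_{p+2},\dots$, which are independent of $X$.

## 4 Aggregated SRAR as a selection criterion

### 4.1 The classification

Consider the rule that selects the direction with the smaller value of
$$\mathcal C(S)=\int_{(0,1)}G(\tau,S(\tau))\,\mu(d\tau).$$
We require that a lower SRAR is better and that the criterion is regular at Gaussian curves.

**(A3):** $\mu$ is a nonzero $\sigma$-finite Borel measure. The function $G(\tau,s)$ is Borel, and twice continuously differentiable in $s>0$ with $\partial_sG>0$. For every compact $K\subset(0,\infty)$,
$$\int\sup_{\sigma\in K}\Big\{|G(\tau,\sigma S_0(\tau))|+S_0(\tau)\,\partial_sG(\tau,\sigma S_0(\tau))\Big\}\,\mu(d\tau)<\infty.$$

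For $\gamma\in C^2(\mathbb R)$ with $\gamma'>0$, define
$$\mathcal C_\gamma(S)=\int_0^1\gamma\Big(\log\frac{S(\tau)}{S_0(\tau)}\Big)\,d\tau.$$
We say that $\mathcal C$ *has the form* $\mathcal C_\gamma$ if, for some integrable function $c$ and all $s>0$,
$$G(\tau,s)\mu(d\tau)=[\gamma(\log(s/S_0(\tau)))+c(\tau)]\,d\tau.$$
The two criteria then differ by a constant.

The counterexamples come from the class $\mathcal F_0$ of laws of
$$\sigma(Z+h(Z)),\qquad h(z)=zk(z)-k'(z),$$
where $Z\sim N(0,1)$, $\sigma>0$, $k\in C_c^\infty(\mathbb R)$ and $\sup|h'|<1$. These laws have smooth positive densities that are normal outside a bounded interval.

**Theorem 3 (Classification of additive criteria).** *Let $\mathcal C$ satisfy (A3).*

*(i) Suppose $\mathcal C$ does not have the form $\mathcal C_\gamma$ for any $\gamma$. Then for every polynomial in (A1), some innovation law in $\mathcal F_0$ gives $\mathcal C(S_N)<\mathcal C(S_C)$.*

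*(ii) Suppose $\mathcal C$ has the form $\mathcal C_\gamma$ and $\gamma$ is not concave. Then some symmetric law in $\mathcal F_0$ gives $\mathcal C(S_N)<\mathcal C(S_C)$ for every AR(1) with $\pi_1<1$ close enough to one.*

*(iii) Suppose $\gamma$ is concave. Then $\mathcal C_\gamma(S_N)>\mathcal C_\gamma(S_C)$ for every non-Gaussian model satisfying (A1), (A2) and $\mathcal C_\gamma(S_C)>-\infty$.*

**Proof.** See the appendix.

The last condition in (iii) always holds for $\gamma(x)=x$ and for $\gamma(x)=-e^{-rx}$, $r>0$. This is because $S_0/S_C$ is bounded by a multiple of $\sqrt{\log(1/m)}$.

### 4.2 Failure of weighted averages

**Corollary 4.** *Fix a polynomial in (A1).*

*(a) For every probability measure $\mu$ on $(0,1)$ there is an innovation law in $\mathcal F_0$ such that, almost surely, $\int\hat S_N\,d\mu<\int\hat S_C\,d\mu$ for all large $T$.*

*(b) A criterion $\int_0^1G(S(\tau))\,d\tau$ satisfying (A3) has $\mathcal C(S_N)\ge\mathcal C(S_C)$ for all laws in $\mathcal F_0$ if and only if $G(s)=c_1\log s+c_2$ with $c_1>0$.*

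**Proof.** A weighted average satisfies (A3). It has the form $\mathcal C_\gamma$ only if $\mu$ is proportional to $d\tau/S_0(\tau)$, which has infinite mass. So (a) follows from Theorem 3(i), Lemma 1(d) and dominated convergence.

In (b), the form $\mathcal C_\gamma$ requires $\sigma S_0(\tau)G'(\sigma S_0(\tau))$ to be free of $\tau$ for every $\sigma$. Hence $sG'(s)$ is constant. The converse is Theorem 2. ∎

Part (a) covers the median, any fixed grid of quantiles, and the aggregate SRAR of Hecq and Sun. For the last of these there is also an elementary counterexample.

**Example.** The Cauchy–Schwarz inequality gives
$$\int_0^1S_e=\operatorname{Cov}(U,Q(U))\le\sqrt{\operatorname{Var}(e)/12},$$
with equality only for uniform $e$. Let $\varepsilon_t$ be uniform on $[-1,1]$ and put $r=\sum c_j^\circ\varepsilon_{p-j}$. By (2), $r$ has the variance of $\varepsilon_t$ but essential supremum $\sum|c_j^\circ|>1$, so it is not uniform. Therefore
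$$\int_0^1S_N\le\int_0^1S_r<\int_0^1S_C.$$
Now add to each innovation $\delta$ times an independent Student $t(\nu)$ variable, $\nu>1$. This changes $S_r$ and $S_C$ by $O(\delta)$ uniformly. The aggregate SRAR therefore also fails for symmetric innovations with a smooth positive density and any prescribed tail index above one.

### 4.3 The geometric SRAR criterion

Corollary 4 singles out the statistic
$$D_T=\int_0^1\log\hat S_N(\tau)\,d\tau-\int_0^1\log\hat S_C(\tau)\,d\tau.$$
The causal model is selected when $D_T>0$. Up to a term depending only on $\tau$, $-T\log\hat S(\tau)$ is the maximized asymmetric Laplace log-likelihood (Koenker and Machado, 1999). The rule thus averages log-likelihoods across quantiles, and it needs no regressions beyond those in an SRAR plot.

For Cauchy innovations the population curves are infinite. We treat such laws under the following alternative to (A2).

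**(A4):** $E|\varepsilon_t|=\infty$, the tail $P(|\varepsilon_t|>x)$ is regularly varying with index $-\alpha$, $0<\alpha\le1$, and $P(\varepsilon_t>x)/P(|\varepsilon_t|>x)$ has a limit in $(0,1)$.

**Theorem 5 (Consistency).** *Assume (A1).*

*(i) If (A2) holds and $\varepsilon_t$ is not Gaussian, then $D_T$ converges almost surely to a positive constant. The same is true if the integrals are replaced by averages over the levels $i/(K_T+1)$, $1\le i\le K_T$, with $K_T\to\infty$.*

*(ii) If (A4) holds, then $P(D_T>0)\to1$.*

**Proof.** See the appendix.

## 5 Conclusions

No fixed weighting of the quantiles makes the average SRAR consistent for all non-Gaussian autoregressions. Among the criteria satisfying (A3), those that never prefer the wrong direction are exactly the $\mathcal C_\gamma$ with $\gamma$ concave. The geometric mean is the only unweighted one. It is consistent for every non-Gaussian law with a finite mean, and also under (A4).

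The results concern purely causal against purely noncausal models. Mixed models, and laws with an infinite mean outside (A4), are not covered. Nor does the classification cover criteria that are non-additive or non-monotone in the SRAR.

## Appendix

### Moment measures

For $\psi:\mathbb R^n\to(-\infty,\infty]$, let $\psi^*(x)=\sup_w\{x\cdot w-\psi(w)\}$. A convex function is *essentially continuous* if it is lower semicontinuous and its discontinuities have zero $(n-1)$-dimensional Hausdorff measure. It is then continuous, as an extended-valued function, on almost every line in any given direction.

**Lemma 6.** *Let $V$ be a centred integrable random vector in $\mathbb R^n$ that lies in no hyperplane.*

*(a) There is an essentially continuous convex $v$, unique up to translation, such that $\int e^{-v}=1$ and $\nabla v(W)$ has the law of $V$ when $W$ has density $e^{-v}$. We call $v$ the potential of $V$. The number $H(V)=Ev^*(V)$ is finite.*

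*(b) If $\psi$ is Borel, $\int e^{-\psi}>0$ and $E\psi^*(V)<\infty$, then*
$$\log\int e^{-\psi}\le E\psi^*(V)-H(V).$$

*(c) Equality in (b) implies that $\psi$ is almost everywhere equal to a translate of $v$ plus a constant.*

**Proof.** Part (a), and (b) for convex $\psi$, are Theorem 2, Proposition 7 and Theorem 8 of Cordero-Erausquin and Klartag (2015). For general $\psi$, apply the convex case to $\psi^{**}\le\psi$, which has the same transform.

In the case of equality $\psi=\psi^{**}$ almost everywhere. We may therefore take $\psi$ convex and normalize $\int e^{-\psi}=1$. The function $\bar\psi=((v^*+\psi^*)/2)^*$ satisfies
$$\bar\psi\Big(\frac{w+w'}2\Big)\le\frac{v(w)+\psi(w')}2,$$
and (b) gives $\int e^{-\bar\psi}\le1$. So equality holds in the Prékopa–Leindler inequality. By Dubuc (1977), two probability densities giving equality there are translates of each other almost everywhere. ∎

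### Proof of Theorem 2

Gaussian innovations give equality by Lemma 1(c). Steps 1 and 2 prove (4). Steps 3 to 5 show that equality forces Gaussianity.

**Step 1: the true direction.** Let $Q$ be the quantile function of $\varepsilon_t$, and let $s_0\in(0,1)$ be a point where it changes sign. Define
$$q(s)=\int_{s_0}^s\frac{d\tau}{S_C(\tau)},\qquad g(q(s))=-\log S_C(s),$$
with $g=\infty$ outside the range of $q$. Then $q(U)$ has density $e^{-g}$, and $g'(q(s))=Q(s)$ almost everywhere. So $g$ is convex. It tends to infinity at both ends of its domain, so it is essentially continuous. Hence $g$ is the potential of $\varepsilon_t$. Tonelli's theorem gives $\int Qq=\int S_Cq'=1$, and therefore
$$H(\varepsilon_t)=\int_0^1\big(Qq-g\circ q\big)=1+\int_0^1\log S_C.$$

By stationarity $Y^-$ and $Y$ have the same potential $v$. Put $\bar\pi=(\pi_p,\dots,\pi_1)$, so that $y_p=\bar\pi\cdot Y^-+\varepsilon_p$. For $(w,z)\in\mathbb R^p\times\mathbb R$ set
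$$\psi_C(w,z)=v(w+z\bar\pi)+g(z).$$
This function is convex and essentially continuous. Let $W$ and $\zeta$ be independent with densities $e^{-v}$ and $e^{-g}$. Then $(W-\zeta\bar\pi,\zeta)$ has density $e^{-\psi_C}$. The gradient of $\psi_C$ at this point is
$$\big(\nabla v(W),\ \bar\pi\cdot\nabla v(W)+g'(\zeta)\big),$$
which has the law of $X$. So $\psi_C$ is the potential of $X$. Since $\psi_C^*(X)=v^*(Y^-)+g^*(\varepsilon_p)$,
$$H(X)=H(Y)+1+\int_0^1\log S_C.\tag{5}$$

**Step 2: the wrong direction.** Let $(a(\tau),b(\tau))$ be the minimizer of least norm in the definition of $S_N(\tau)$. It is a Borel function of $\tau$, and (3) gives
$$\frac{|(1,a(\tau),b(\tau))|}{S_N(\tau)}\le\frac1{\kappa m(\tau)}.\tag{6}$$
Put $\chi_\tau(s)=\tau-1\{s\le\tau\}$. Then
$$r\chi_\tau(s)\le\rho_\tau(r)\ \text{ for all }r,\qquad\int_0^1\chi_\tau(s)\,ds=0,\qquad\int_0^1|\chi_\tau(s)|\,ds=2\tau(1-\tau).\tag{7}$$
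For $0<s<1$ define $\xi$, $A$ and $B$ by
$$\big(\xi(s),\,A(\xi(s)),\,B(\xi(s))\big)=\int_0^1\big(1,a(\tau),b(\tau)\big)\frac{\chi_\tau(s)}{S_N(\tau)}\,d\tau.$$
The integral converges by (6). It is locally Lipschitz in $s$, with derivative $(1,a(s),b(s))/S_N(s)$ almost everywhere. Thus $\xi$ is an increasing $C^1$ diffeomorphism onto an open interval $J$, and $A,B$ are well-defined locally Lipschitz functions on $J$. By (6), (7) and Fubini's theorem, $\int_0^1A(\xi(s))\,ds=0$.

For $(x,w)\in\mathbb R\times\mathbb R^p$ set
$$\psi_N(x,w)=A(x)+v(w+B(x))\quad\text{if }x\in J,$$
and $\psi_N=\infty$ otherwise. Integrating first in $w$ and then using Jensen's inequality,
$$\log\int e^{-\psi_N}=\log\int_0^1\frac{e^{-A(\xi(s))}}{S_N(s)}\,ds\ge-\int_0^1\log S_N.\tag{8}$$
For $x=\xi(s)$, the first inequality in (7) gives
$$\begin{aligned}
xy_0+w\cdot Y-\psi_N(x,w)&=\big[xy_0-A(x)-B(x)\cdot Y\big]+\big[(w+B(x))\cdot Y-v(w+B(x))\big]\\
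&\le\int_0^1\frac{\rho_\tau\big(y_0-a(\tau)-b(\tau)\cdot Y\big)}{S_N(\tau)}\,d\tau+v^*(Y).
\end{aligned}$$
The last integral has expectation one, so $E\psi_N^*(X)\le1+H(Y)$. Now (8), Lemma 6(b) and (5) yield
$$-\int_0^1\log S_N\le1+H(Y)-H(X)=-\int_0^1\log S_C.$$
This is (4).

**Step 3: equality makes the backward regression linear.** Assume equality in (4). By Lemma 6(c), $\psi_N$ agrees almost everywhere with a translate of $\psi_C$ plus a constant.

A convex function that agrees almost everywhere on an open set with a finite continuous function agrees with it throughout that set. We apply this on the open set where $x\in J$ and $w+B(x)$ is interior to the domain of $v$. This set carries all the mass of $e^{-\psi_N}$. Consequently $\nabla\psi_N$ has the law of $X$ under the density proportional to $e^{-\psi_N}$.

Under that density, $x$ is independent of $\tilde Y=\nabla v(w+B(x))$. The chain rule gives
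$$(y_0,Y)\overset d=\big(A'(x)+B'(x)\cdot\tilde Y,\ \tilde Y\big).$$
The coefficients are integrable, since $\kappa E|(A'(x),B'(x))|\le E|y_0|$. All variables are centred, so
$$E[y_0\mid Y]=\bar b\cdot Y\quad\text{for some }\bar b\in\mathbb R^p.\tag{9}$$

**Step 4: equality gives an exponential moment.** Let $e^{-f}$ and $e^{-l}$ be the densities of $W_1/\pi_p$ and $W_p$. Both are log-concave by Prékopa's theorem. The density $e^{-v}$ has an exponentially decaying bound and is continuous on almost every line parallel to the first axis. By dominated convergence, $e^{-f}$ is continuous.

Thus $f$ and $g$ are finite on open intervals $J_f$ and $J_g$, and tend to infinity at both ends. Neither is affine, and each has an unbounded derivative near any finite endpoint.

Consider the pair formed by the first coordinate divided by $\pi_p$ and the last coordinate. Compute its density from $\psi_C$ and from $\psi_N$. After translating $f$ and $g$, we obtain
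$$f(u+z)+g(z)=A_0(u)+l(z+B_0(u))\quad\text{almost everywhere}.$$
Here $A_0$ and $B_0$ are locally Lipschitz on $J/\pi_p$, and the right side is infinite for $u$ outside that interval. Equations of this type describe additive noise models that hold in both directions (Hoyer et al., 2009; Zhang and Hyvärinen, 2009). We need one consequence, without their smoothness assumptions.

As in Step 3, the equation holds everywhere on an open set of full mass. Differentiate in $u$ and in $z$, and eliminate $l'$. With $\alpha_u=A_0'(u)$ and $\beta_u=B_0'(u)$,
$$(1-\beta_u)f'(u+z)=\alpha_u+\beta_ug'(z)\tag{10}$$
for almost every $(u,z)$ with $z\in J_g$ and $u+z\in J_f$.

Suppose $J_g$ has a finite endpoint $z_*$. For almost every $u$ with $u+z_*\in J_f$, letting $z\to z_*$ in (10) forces $\beta_u=0$. Then $f$ is affine on $(u+J_g)\cap J_f$. These open intervals cover $J_f$, so $f$ is affine, a contradiction. In the same way, a finite endpoint of $J_f$ forces $\beta_u=1$ and makes $g$ affine. Hence $J_f=J_g=\mathbb R$, and $\beta_u\notin\{0,1\}$ for almost every $u$.

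Use (10) at two such values of $u$, a distance $d>0$ apart, and eliminate $f'$. This gives constants $\alpha$ and $\beta\ne0$ with
$$g'(z+d)=\alpha+\beta g'(z)\quad\text{almost everywhere}.$$
Put $\bar g=g-\min g$. By convexity, $0\le g'(z-d)\le\bar g(z)/d$ for large positive $z$, and $0\le-g'(z+d)\le\bar g(z)/d$ for large negative $z$. It follows that $|g'|\le C(1+\bar g)$ almost everywhere.

Since $\int e^{-g/2}<\infty$ and $\varepsilon_t\overset d=g'(\zeta)$, we conclude that $Ee^{|\varepsilon_t|/(2C)}<\infty$.

**Step 5: cumulants.** This step follows the cumulant argument for nonlinear prediction in Rosenblatt (2000). Write $\pi(z)=\prod_{i=1}^p(1-\lambda_iz)$, with $0<|\lambda_i|<1$. The variable
$$M=\prod_{i\ge2}(1-\lambda_iL)\,y_p=\sum_{j\ge0}\lambda_1^j\varepsilon_{p-j}$$
is a linear function of $Y$, possibly complex. By (9), $r=y_0-\bar b\cdot Y$ satisfies $E[rM^n]=0$ for all $n\ge0$. So the joint cumulant of $r$ and $n\ge1$ copies of $M$ is zero. By (1), that cumulant equals
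$$\operatorname{cum}_{n+1}(\varepsilon_t)\,\frac{P_{\bar b}(\lambda_1^n)}{\pi(\lambda_1^n)}.$$
The numbers $\lambda_1^n$ are distinct, and $P_{\bar b}$ has at most $p$ zeros. Hence only finitely many cumulants of $\varepsilon_t$ are nonzero. By Step 4 and analytic continuation, its characteristic function is the exponential of a polynomial. Marcinkiewicz's theorem says that such a law is Gaussian. ∎

### Proof of Theorem 3

Write $z=\Phi^{-1}(\tau)$. Fix $k\in C_c^\infty(\mathbb R)$, put $h=zk-k'$, and take
$$\varepsilon_t=\sigma(Z_t+\delta h(Z_t))$$
with i.i.d. standard normal $Z_t$. For small $\delta>0$ this law belongs to $\mathcal F_0$. Since $(\varphi k)'=-\varphi h$, it is centred, and
$$S_C(\tau)=S_0(\tau)R(z),\qquad R=\sigma(1+\delta k).\tag{11}$$
By Lemma 1(b) and (c), both $S_C$ and $S_N$ lie between $\sigma(1-\delta\|k\|_\infty)S_0$ and $\sigma(1+\delta\|k\|_\infty)S_0$.

**Part (i).** Fix $\pi$ and suppose that $\mathcal C(S_N)\ge\mathcal C(S_C)$ throughout $\mathcal F_0$. We show that $\mathcal C$ has the form $\mathcal C_\gamma$.

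Let $r=\sum c_j^\circ Z_{p-j}$, which is standard normal by (2). The slopes $(\pi_1,\dots,\pi_p)$ and the intercept $\sigma z$ give
$$\frac{S_N(\tau)}\sigma\le E\rho_\tau\Big(r-z+\delta\sum_jc_j^\circ h(Z_{p-j})\Big)=\varphi(z)+\delta\sum_jc_j^\circ E\big[h(Z_{p-j})1\{r\ge z\}\big]+o(\delta).$$
Condition on $Z_{p-j}$ and integrate by parts. The $j$th expectation becomes $c_j^\circ\varphi(z)E[k(Z_{p-j})\mid r=z]$. Therefore
$$S_N(\tau)\le\sigma S_0(\tau)\big(1+\delta\,\mathcal Pk(z)\big)+o(\delta),$$
where $\mathcal P$ is the Markov operator
$$\mathcal Pk(z)=\sum_j(c_j^\circ)^2\,Ek\Big(c_j^\circ z+\sqrt{1-(c_j^\circ)^2}\,Z\Big).$$

Define the finite measure
$$\nu_\sigma(d\tau)=\sigma S_0(\tau)\,\partial_sG(\tau,\sigma S_0(\tau))\,\mu(d\tau).$$
Divide $\mathcal C(S_N)-\mathcal C(S_C)\ge0$ by $\delta$ and let $\delta\downarrow0$. The bounds following (11), together with (A3), permit the reverse Fatou lemma. It gives
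$$\int(\mathcal Pk-k)(z)\,\nu_\sigma(d\tau)\ge0.$$
The same holds for $-k$. So the image of $\nu_\sigma$ under $\Phi^{-1}$ is invariant for $\mathcal P$.

The operator $\mathcal P$ preserves the standard normal law. It multiplies Lipschitz constants by at most $\max|c_j^\circ|<1$. Hence $\mathcal P^nk\to Ek(Z)$ boundedly, and every finite invariant measure is a multiple of the normal law. Thus $\nu_\sigma$ is a positive multiple of Lebesgue measure on $(0,1)$.

Call this multiple $\gamma'(\log\sigma)$. It is continuous in $\sigma$ by (A3). Since $\partial_sG>0$, the measure $\mu$ has a density $\omega$, and
$$\omega(\tau)\,\frac{\partial}{\partial x}G(\tau,e^xS_0(\tau))=\gamma'(x).$$
For almost every $\tau$ this holds for all rational $x$, and hence for all $x$. It follows that $\gamma\in C^2$. Integrating in $x$ shows that $\mathcal C$ has the form $\mathcal C_\gamma$.

**Part (ii).** Choose $x_0$ with $\gamma''(x_0)>0$. Take $\sigma=e^{x_0}$ and an even $k\ne0$. Then $\varepsilon_t=\Theta(Z_t)$ with $\Theta=zR-R'$, and this law is symmetric. Its density at $\Theta(z)$ equals $S_C(\tau)/\Gamma(z)$, where
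$$\Gamma=R\Theta'=R(R+zR'-R'')>0.$$
Gaussian integration by parts gives $E\Gamma(Z)=E\Theta(Z)^2$. Denote this variance by $s^2$.

Let $p=1$ and $\eta=1-\pi_1^2$, with $\pi_1\uparrow1$. For fixed $\theta$, use the slope
$$b=\frac{1-\theta\eta}{\pi_1}=1+\Big(\frac12-\theta\Big)\eta+O(\eta^2).$$
Then $y_0-by_1=b(N-\varepsilon_1)$ with $N=\theta\eta y_0/b$. The variable $N$ is centred and independent of $\varepsilon_1$. Since $Ey_0^2=s^2/\eta$ and $Ey_0^4=O(\eta^{-2})$,
$$EN^2=\theta^2s^2\eta+O(\eta^2),\qquad E|N|^3=O(\eta^{3/2}).$$

By symmetry, the function $a\mapsto E\rho_\tau(-\varepsilon_1-a)$ attains its minimum $S_C(\tau)$ at $\Theta(z)$. Its second derivative is the innovation density, and its third derivative is bounded. With the intercept $b\Theta(z)$, Taylor's formula gives
$$\frac{S_N(\tau)}{S_C(\tau)}\le1+\eta\Big(\frac12-\theta+\frac{\theta^2s^2}{2\Gamma(z)}\Big)+o(\eta).$$
The choice $\theta=\Gamma(z)/s^2$ makes the bracket equal to $(1-\Gamma(z)/s^2)/2$. The choice $\theta=0$ gives the uniform bound $S_N\le S_C/\pi_1$, which permits the reverse Fatou lemma. Hence
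$$\limsup_{\eta\downarrow0}\frac{\mathcal C_\gamma(S_N)-\mathcal C_\gamma(S_C)}\eta\le-\frac1{2s^2}\operatorname{Cov}\big(\gamma'(\log R(Z)),\Gamma(Z)\big).\tag{12}$$

As $\delta\downarrow0$, uniformly in $z$,
$$\gamma'(\log R)=\gamma'(x_0)+\delta\gamma''(x_0)k+o(\delta),\qquad\Gamma=\sigma^2\big(1+\delta(2k+zk'-k'')\big)+O(\delta^2).$$
Another integration by parts shows that the covariance in (12) is
$$\delta^2\sigma^2\gamma''(x_0)\big(2\operatorname{Var}k(Z)+Ek'(Z)^2\big)+o(\delta^2).$$
Fix $\delta$ small enough that this is positive. Then (12) proves the claim.

**Part (iii).** Put $u_C=\log(S_C/S_0)$ and $u_N=\log(S_N/S_0)$. Both are integrable, and $u_C$ is not constant.

For $x\in\mathbb R$, the function $\min(S_C,e^xS_0)$ is the curve of some innovation law. By Lemma 1(b) and (c), the wrong-direction curve of that law is at most $\min(S_N,e^xS_0)$. Applying Theorem 2 to that law gives
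$$d(x):=\int_0^1\big[\min(u_N,x)-\min(u_C,x)\big]\,d\tau\ge0.$$
If $x>\inf u_C$, then $\min(u_C,x)$ is not constant. The law is then not Gaussian, and $d(x)>0$.

For concave $\gamma$ we have the representation
$$\gamma(u)=\gamma(0)+\gamma'(\infty)u+\int_{\mathbb R}\big[\min(u,x)-\min(0,x)\big]\,|\gamma''(x)|\,dx.$$
The integrand has the sign of $u$, and $\gamma(u)\le\gamma(0)+\gamma'(0)u$. We may therefore insert $u_N$ or $u_C$, integrate over $\tau$, and exchange the integrals. As $\mathcal C_\gamma(S_C)$ is finite,
$$\mathcal C_\gamma(S_N)-\mathcal C_\gamma(S_C)=\gamma'(\infty)\int_0^1(u_N-u_C)+\int_{\mathbb R}d(x)|\gamma''(x)|\,dx.$$
The first integral is positive by Theorem 2. For any $x_1>\inf u_C$,
$$\gamma'(\infty)+\int_{x_1}^\infty|\gamma''|=\gamma'(x_1)>0.$$
So at least one of the two nonnegative terms is positive. ∎

### Proof of Theorem 5

**Part (i).** By Lemma 1(d), $\log\hat S$ converges locally uniformly and is eventually bounded in absolute value by $C+|\log m|$. Dominated convergence and Theorem 2 give the first claim.

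The grid average is the integral of a step function. On $((i-1)/K_T,i/K_T]$ it uses the level $i/(K_T+1)$, and $m(i/(K_T+1))\ge m(\tau)/2$ for $\tau$ in that interval. The same domination applies.

**Part (ii).** With the coefficients in (1), let $\|c\|=\sum_j|c_j(b)|$ and define
$$\Lambda(u)=\inf_b\sum_j\rho_u(c_j(b))=\inf_b\Big\{u\sum_jc_j^++(1-u)\sum_jc_j^-\Big\},\qquad0\le u\le1.$$
This function is concave, bounded and nonnegative. For $0<\omega<1$ put
$$\ell_\omega(\tau)=\omega\tau+(1-\omega)(1-\tau),\qquad\Delta(\omega)=\int_0^1\log\frac{\Lambda(\ell_\omega(\tau))}{\ell_\omega(\tau)}\,d\tau.$$
We first prove that $\Delta$ is positive, and then bound $D_T$ below in terms of it.

*Two bounds on $\Lambda$.* Schinzel (1978) proved that a real square matrix $(a_{ij})$ satisfies
$$|\det(a_{ij})|\le\prod_i\max\Big(\sum_ja_{ij}^+,\ \sum_ja_{ij}^-\Big).$$
Apply this to the $n\times n$ circulant matrix obtained by summing the $c_j$ modulo $n$. Let $r_i$ be the roots of $P_b$, and let $\pi(z)=\prod(1-\lambda_iz)$. The absolute determinant is $\prod_i|1-r_i^n|/\prod_i|1-\lambda_i^n|$. If no $r_i$ has modulus one, taking $n$th roots and letting $n\to\infty$ gives
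$$\max\Big(\sum c_j^+,\ \sum c_j^-\Big)\ge\prod_i\max(1,|r_i|)\ge1.$$
By continuity this holds for all $b$. The expression defining $\Lambda$ is affine in $u\in[0,1]$, and continuous and convex in $b$. The minimax theorem therefore gives $u_0\in[0,1]$ with $\Lambda(u_0)\ge1$.

Next, Jensen's formula and Parseval's identity give $\sum c_j^2\ge1$. If $\|c\|\le1$, then $P_b=\pm z^j\pi$ for some $j$. This would force $j=0$ and $|\pi_p|=1$, which is impossible. The minimum of $\|c\|$ over $b$ is attained, so $\Lambda(1/2)>1/2$.

*Positivity of $\Delta$.* The last bound gives $\Delta(1/2)>0$. For $\omega\ne1/2$, put $e=\min(\omega,1-\omega)$. Then $\Delta(\omega)$ is the average of $\log(\Lambda(u)/u)$ over $[e,1-e]$.

If $u_0\in\{0,1\}$, concavity gives $\Lambda(u)\ge1-u$ for all $u$, or $\Lambda(u)\ge u$ for all $u$. The inequality is strict near $1/2$, so the average is positive.

Otherwise $\Lambda(u)\ge\min(u/u_0,(1-u)/(1-u_0))$. For $t\le1$, the set of $u\in[e,1-e]$ with $\Lambda(u)<t$ then has measure at most
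$$(tu_0-e)^++(t(1-u_0)-e)^+\le(t-e)^+.$$
The inequality is strict for $t$ just above $e$. So $\Lambda(u)$ strictly dominates $u$ in distribution on this interval, and the average is again positive. The function $\Delta$ is also continuous on $(0,1)$.

*The sample curves.* Let
$$M_T=\sum_{t=1}^T|\varepsilon_{t+p}|,\qquad\omega_T=M_T^{-1}\sum_{t=1}^T\varepsilon_{t+p}^+,\qquad\ell=\ell_{\omega_T}.$$
Under a common normalization, the sums of positive parts and of negative parts have strictly positive limits in law. These limits are stable if $\alpha<1$ and constant if $\alpha=1$ (Feller, 1971, Sections VII.7 and XIII.6). Hence $\omega_T$ is tight in $(0,1)$.

Choose $\beta\in(\alpha,\min(2\alpha,1))$ if $\alpha<1$, and $\beta=1$ if $\alpha=1$. In both cases $T\le T^{1/\beta}=o_p(M_T)$.

The true slopes and a zero intercept give $T\hat S_C\le M_T\ell$. In the other direction we use
$$\rho_\tau\Big(\sum_jx_j\Big)\ge\sum_j\rho_\tau(x_j)-\sum_{i<j}\min(|x_i|,|x_j|).\tag{13}$$
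This holds because $\sum\rho_\tau(x_j)-\rho_\tau(\sum x_j)=\min(\sum x_j^+,\sum x_j^-)$.

By equivalence of norms on polynomials of degree at most $p$, there are $C$ and $\lambda<1$ with $|c_j(b)|\le C\|c\|\lambda^j$ for all $b$ and $j$. Apply (13) to the terms $-a$ and $c_j\varepsilon_{t+p-j}$, $j\ge0$, and sum over $t$. The following estimates are uniform in $(a,b)$, and in $\tau$ on compact subsets of $(0,1)$.

1. Shifting the time index by $j$ changes at most $2j$ terms. Hence
$$\sum_t\sum_j\rho_\tau(c_j\varepsilon_{t+p-j})=M_T\sum_j\rho_{\ell(\tau)}(c_j)+\|c\|\,O_p(1).$$

2. The minima involving two innovations sum to at most
$$C\|c\|\sum_t\sum_{i<j}\lambda^{(i+j)/2}|\varepsilon_{t+p-i}\varepsilon_{t+p-j}|^{1/2}=\|c\|\,O_p(T^{1/\beta}).$$
Indeed $E|\varepsilon_t|^{\beta/2}<\infty$, so the $\beta$th power of the sum has expectation $O(T)$.

3. The minima involving the intercept sum to at most $|a|^{1-\alpha/2}\|c\|^{\alpha/2}O_p(T)$. By Young's inequality this is at most $Tm(\tau)|a|+\|c\|O_p(T)$. The first term is absorbed by $T\rho_\tau(-a)$.

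Since $\sum_j\rho_{\ell(\tau)}(c_j)\ge m(\tau)\|c\|$, these estimates give
$$T\hat S_N(\tau)\ge(1-o_p(1))\,M_T\,\Lambda(\ell(\tau))$$
uniformly on compact subsets of $(0,1)$.

Near the endpoints, concavity gives $\hat S_N(\tau)\ge2m(\tau)\hat S_N(1/2)$. With probability tending to one, $\log\big(T\hat S_N/(M_T\Lambda(\ell))\big)$ is therefore bounded below on $(0,1)$ by the integrable function $\log m-C$. It follows that
$$D_T\ge\Delta(\omega_T)-o_p(1).$$
As $\Delta$ is continuous and positive and $\omega_T$ is tight in $(0,1)$, we obtain $P(D_T>0)\to1$. ∎
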